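# The Exact Constant in Approximate Top-$m$ Arm Identification with Heterogeneous Reward Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case sample complexity of $(\epsilon,\delta)$ top-$m$ arm identification with known variance proxies, including its leading constant. Zhou and Tian (2022) found its order for $m<n/2$. Let $k=\min\{m,n-m\}$. Suppose that $k/\delta\to\infty$, that no arm carries a fixed share of the total variance, and that rounding of sample sizes is negligible. We prove that the complexity is
$$(2+o(1))(1-\delta)\,\Psi/\epsilon^2$$
for every $m$, where $\Psi$ is an explicit function of $m$, $\delta$ and the variances. For equal variances,
$$\Psi=\sigma^2\Big[n\ln\frac k\delta-\min\Big\{k\ln\frac1\delta,\ \frac57\,m\ln\frac k\delta\Big\}\Big].$$
We also give the order of the complexity for all $1\le m<n$, without asymptotic assumptions. The upper bound comes from a search-and-verify algorithm, and the lower bound from the posterior odds under a product prior.

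## 1 Introduction

A multi-armed bandit has $n$ arms with unknown means, and each pull reveals one noisy reward. In pure exploration, the agent samples until it can name good arms. In $(\epsilon,\delta)$ top-$m$ identification it must name $m$ arms whose means, with probability $1-\delta$, are all at least the $m$-th largest mean minus $\epsilon$.

Zhou and Tian (2022) studied this task when the arms have different known noise levels. For $n>2m$ and $\delta<0.1$, their main theorem gives the order of the worst-case sample complexity as a sum of three terms, defined through a dyadic grouping of the variances. It does not cover $m\ge n/2$, and its upper and lower bounds differ by large constant factors.

We address both points. For every $m$, the order is $H/\epsilon^2$, where
$$H=\sum_i\sigma_i^2\ln\frac{\min\{m,\ n-m,\ V/\sigma_i^2\}}{\delta},\qquad V=\sum_i\sigma_i^2 .$$
The leading constant is more delicate. Suppose $\delta\to0$. If $m$ or $n-m$ is $o(n)$, the complexity is asymptotic to $2H/\epsilon^2$. If both are proportional to $n$, it can be smaller, and it is not symmetric under $m\leftrightarrow n-m$. For example, with equal variances, $m/n\to\alpha$ and $\ln n=o(\ln(1/\delta))$, it is asymptotic to
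$$2\max\Big\{\alpha,\ 1-\frac{5\alpha}{7}\Big\}\frac{n\sigma^2}{\epsilon^2}\ln\frac1\delta .$$
The easiest selection ratio is therefore $7/12$.

Our algorithm first searches for a threshold, using samples that suffice to find a likely answer. It then verifies that answer in one of two ways. The lower bound shows that each way is necessary on a corresponding family of Gaussian instances.

## 2 Related Works

For equal variances, the order was found by Even-Dar et al. (2006) and Mannor and Tsitsiklis (2004) when $m=1$, and by Kalyanakrishnan and Stone (2010) and Kalyanakrishnan et al. (2012) when $m\le n/2$. A selection routine with cost governed by $\min\{m,n-m\}$ appears in Chen, Li and Qiao (2017). For unequal variances, the closest work is Zhou and Tian (2022). Our subroutine in Section 5.1 adapts their variance-grouped median elimination. Their lower bound also uses product weights on subsets of arms, and sums over alternative instances.

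Hassidim, Kupfer and Singer (2020) obtained the constant $2$ for $m=1$, equal variance proxies and $\delta\ge1/n$, with a matching lower bound for elimination algorithms. We borrow their idea of spending nearly all samples in one pass and then re-examining a small set.

For a fixed instance and $\delta\to0$, exact constants are given by the characteristic times of Garivier and Kaufmann (2016) and Degenne and Koolen (2019). Our function $g$ comes from a constraint of that kind. Such limits omit the multiple-testing terms that matter when $n$ grows (Simchowitz et al., 2017). The recent proofs of the gap-entropy conjecture (Aronow et al., 2026; Yao et al., 2026) concern the exact best arm with unit variances, up to constant factors.

Wang et al. (2024) and Gu, Li and Xu (2025) study leading constants for computing threshold functions from noisy bits. Our hard instances, which have one high arm too few or too many, resemble theirs. We use none of their results.

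## 3 Preliminary

**System model.** Arm $i$ gives independent $\sigma_i^2$-sub-Gaussian rewards with unknown mean $\mu_i$. The proxies are known, and we index the arms so that $0<\sigma_1\le\dots\le\sigma_n$. Throughout, $1\le m<n$ and $\delta\le1/4$. Let $\mu^*$ be the $m$-th largest mean, and fix a set $T^*$ of $m$ best arms.

**Worst-case sample complexity.** An algorithm samples adaptively, may randomize, and returns a set $R$ of $m$ arms. It is *valid* if, on every instance, $\min_{i\in R}\mu_i\ge\mu^*-\epsilon$ with probability at least $1-\delta$. We write $\mathrm{SC}$ for the infimum, over valid algorithms, of the worst-case expected number of samples.

**Measure of heterogeneity.** Put
$$V_r=\sum_{i\le r}\sigma_i^2,\quad V=V_n,\quad w_i=\frac{\sigma_i^2}{V},\quad k=\min\{m,n-m\},\quad L=\ln\frac1\delta,\quad \ell=L+\ln k,$$
$$h_i=\ln\min\{k,1/w_i\},\qquad \ell_i=L+h_i,\qquad c_i=\sigma_i^2\ell_i,\qquad H=\sum_ic_i .$$
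The average $\bar h=\sum_iw_ih_i$ is a truncated entropy of the variances, and $H=V(L+\bar h)$. We call $w_i$ the *weight* and $c_i$ the *cost* of arm $i$, and write $c(J)=\sum_{i\in J}c_i$. By definition,
$$w_ie^{h_i}=\min\{kw_i,1\},\qquad e^{-h_i}\le w_i+1/k. \tag{1}$$
Since $w_i\le1/(n-i+1)$ and $L\ge1$, we also have
$$\ell_i=\ell\ \text{ for } i\le\max\{m,n-m\},\qquad c_1\le\dots\le c_n\le w_nH. \tag{2}$$

## 4 Main Result: Worst-case Sample Complexity

For $y\ge0$ define
$$g(y)=\max_{0\le t\le1}\frac{\ell-2yt^2}{(2-t)^2}.$$
This function is convex, nonincreasing and at least $\ell/4$. For $y\ge\ell/4$ the maximum is at $t=\ell/(4y)$, and $g(y)=2y\ell/(8y-\ell)$. In particular,
$$g(0)=\ell,\qquad g(2\ell/3)<\ell/3,\qquad g(\ell)=2\ell/7,\qquad g'(\ell)=-2/49. \tag{3}$$
Let $\Psi=\max\{\Psi_+,\Psi_-\}$, where
$$\Psi_+=H-LV_{n-m},\qquad \Psi_-=\min_{0\le y\le\ell}\Big\{\max\{\ln k,g(y)\}\,V_m+\sum_{i>m}\sigma_i^2\max\{\ell_i,y\}\Big\}.$$

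**Theorem 4.1.** *Along any sequence of inputs with $w_n\to0$, $k/\delta\to\infty$ and $n\epsilon^2=o(H)$,*
$$\mathrm{SC}=(2+o(1))(1-\delta)\frac{\Psi}{\epsilon^2}.$$

The last hypothesis only makes the rounding of sample sizes negligible. Without the hypotheses we determine the order, but not the constant.

**Theorem 4.2.** *For all inputs, $\mathrm{SC}=\Omega(H/\epsilon^2)$ and $\mathrm{SC}=O(H/\epsilon^2+n)$, with absolute constants.*

The formula for $\Psi$ simplifies in several regimes.

**Lemma 4.3.**

1. *Always, $H/2\le(1-k/n)H\le H-LV_k\le\Psi\le H$.*
2. *If $\delta\ge k^{-2}$, equivalently $L\le2\ell/3$, then $\Psi=H-LV_k$.*
3. *If $w_n\le1/k$, then $\Psi=V\ell-\min\{LV_k,\frac57\ell V_m\}$.*
4. *If $\ln k=o(L)$, then $\Psi\sim L\big(V-\min\{V_{n-m},\frac57V_m\}\big)$.*

The two parts of $\Psi$ correspond to two kinds of instance.

- When $m+1$ arms have mean just above $\epsilon$ and the rest have mean $0$, the returned arms must each be verified. This gives $\Psi_+$.
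- When only $m-1$ arms are high, one low arm is returned and can be measured precisely. A returned high arm is then wrong only if it falls by $(2-t)\epsilon$ while *two* rejected arms rise by $t\epsilon$. This gives $g$ and $\Psi_-$.

## 5 Algorithms

### 5.1 An Order-Optimal Subroutine

**Lemma 5.1.** *Let $Q\subseteq[n]$, $1\le r\le|Q|$, $s=\min\{r,|Q|-r+1\}$, $\alpha>0$ and $\gamma\le1/2$. There is a procedure $\mathsf{Select}(Q,r,\alpha,\gamma)$ that always uses*
$$O\Big(|Q|+\alpha^{-2}\sum_{i\in Q}\sigma_i^2\ln\frac{\min\{s,1/w_i\}}{\gamma}\Big)$$
*samples. It returns an $r$-set $D\subseteq Q$, an arm $a\in D$ and a number $z$. With probability at least $1-\gamma$,*
$$\mu_i\ge z-\alpha\ \ (i\in D),\qquad \mu_j\le z+\alpha\ \ (j\in(Q\setminus D)\cup\{a\}).$$
*In that case $z$ is within $\alpha$ of the $r$-th largest mean in $Q$.*

If $s\le k+1$ and $\gamma\ge\delta^2$, the sample bound is $O(|Q|+c(Q)/\alpha^2)$. Thus $\mathsf{Select}([n],m,\epsilon/2,\delta)$ proves the upper bound of Theorem 4.2.

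### 5.2 The Optimal Search-and-Verify Algorithm

Assume the hypotheses of Theorem 4.1, and for now let $\delta\to0$. Fix $\eta\in(0,1/10)$ and rescale the rewards so that $\epsilon=1+13\eta$. Put $\beta=\eta^5$ and $K=\lceil2/\eta^3\rceil$. Terms $o(\cdot)$ and $O_\eta(\cdot)$ may depend on $\eta$, but are uniform over instances.

The input is *sparse* if $k\le\eta n$, and *dense* otherwise. An arm is *light* if $c_i\le\beta H/k$, and *heavy* otherwise.

Each arm has a main stream of samples. Its estimate at *effort* $u$, written $\hat\mu_i(u)$, is the mean of the first $\lceil2(1+\eta)\sigma_i^2u\rceil$ samples. The initial estimate is $\hat\mu_i=\hat\mu_i(v_i)$, where $v_i=\ell_i$ for sparse inputs and $v_i=h_i+\eta L$ for dense inputs.

For dense inputs, let $y$ attain $\Psi_-$ and put $x=\max\{\ln k,g(y)\}$. Then
$$x(2-t)^2+2yt^2\ge\ell\qquad(0\le t\le1). \tag{4}$$
We use three further efforts, each at least $v_i$:
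$$\ell_i,\qquad x_i=x\ell_i/\ell+\eta L,\qquad y_i=\max\{\ell_i,y\}.$$
We also use a *precise estimate* $\bar\mu_i$, the mean of $\lceil4c_i/\eta^2\rceil$ separate samples. It is computed at most once, and only when needed. All calls to $\mathsf{Select}$ use fresh samples.

**Algorithm 1.**

1. Obtain $z_0$ from $\mathsf{Select}([n],m,1/\eta,\delta^2)$. The *grid* consists of the multiples of $\eta$ within $1/\eta+\eta$ of $z_0$. Compute every $\hat\mu_i$.

2. For each grid point $\theta$, in decreasing order, form
$$A=\{i:\hat\mu_i\ge\theta-\eta\},\qquad W=\{i:\theta-1-9\eta\le\hat\mu_i<\theta-\eta\}.$$
For sparse inputs, modify these sets. If $k=m$, move the light arms of $A$ to $W$. Otherwise, add to $W$ all light arms outside $A$. Let $Q$ be the longest initial segment of $W$, in index order, with $c(Q)\le5\beta H$. Let $r=m-|A|$.
   - **Exit I.** If $r\le0$, exit with $R$ any $m$ arms of $A$. If $1\le r\le|Q|$, call $\mathsf{Select}(Q,r,\eta,\delta^2)$, and exit with $R=A\cup D$ if $z\ge\theta-1-11\eta$.
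   - **Exit II.** If there was no exit, the input is dense and $Q=W$, form $T=A\cup\{i\in W:\bar\mu_i\ge\theta-\eta\}$. Exit if $m-K\le|T|<m$.

3. After Exit I on a sparse input, no check is needed. After Exit I on a dense input, check that every $i\in R\cap A$ has $\hat\mu_i(\ell_i)\ge\theta-3\eta$ or $\bar\mu_i\ge\theta-1-2\eta$.

4. After Exit II, obtain $(D,a,z)$ from $\mathsf{Select}([n]\setminus T,m-|T|,\eta,1/L)$. Put $R=T\cup D$ and $b=z+2\eta$. Check that:
   - $\bar\mu_i\ge b-4\eta$ for every $i\in D$, and $\bar\mu_a\le b$;
   - every $j\notin R$ has $\hat\mu_j(y_j)\le b$ or $\bar\mu_j\le b$;
   - every $i\in T$ has $\hat\mu_i(x_i)\ge b+1+2\eta$ or $\bar\mu_i\ge b+1+2\eta$.

5. If there was an exit and all checks pass, return $R$. Otherwise return the set given by $\mathsf{Select}([n],m,\epsilon/2,\delta^2)$.

In each check with two alternatives, $\bar\mu_i$ is requested only if the first alternative fails.

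**Theorem 5.2.** *Far enough along the sequence, Algorithm 1 is valid. On every instance its expected number of samples is at most $(2+O(\eta)+o(1))\Psi/\epsilon^2$.*

For the analysis, define $Z_i=\max_u u(\hat\mu_i(u)-\mu_i)^2$, the maximum being over the at most four efforts of arm $i$. Call the arm *stray* if one of these estimates has error greater than $\eta$. Call it *lost* if $|\hat\mu_i-\mu_i|>1$. For dense inputs, let $\Gamma$ consist of the $2K$ lowest-mean arms of $T^*$.

**Lemma 5.3.** *The following event $\mathcal E$ has probability $1-o(\delta)$.*

- *All calls with $\gamma=\delta^2$ succeed, and the stray arms have total cost at most $\beta H$.*
- *For sparse inputs, no heavy arm is lost. No arm of $T^*$ is lost if $k=m$, and no arm outside $T^*$ is lost otherwise.*
- *For dense inputs, every $\bar\mu_i$ has error at most $\eta$, fewer than $K$ arms are lost, and fewer than $K$ arms of $\Gamma$ are stray. Moreover, $\sum_{j\in\Gamma\cup\{i\}}Z_j<\ell_i$ for every $i$.*

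**Lemma 5.4.** *On $\mathcal E$, the loop exits at some $\theta>\mu^*-\eta$.*

**Lemma 5.5.** *With probability $1-o(1)$, all checks pass, and they request precise estimates only for stray arms and for the set $D$ of Step 4.*

**Proof of Theorem 5.2.** We first show that the output is correct on $\mathcal E$. This is clear for the final call in Step 5.

*Exit I.* The arms chosen from $Q$ have means at least $\theta-1-12\eta>\mu^*-\epsilon$. For sparse inputs, an arm of $A$ is in $T^*$ or is not lost. In the latter case its mean is at least $\theta-1-\eta$. For dense inputs, the check and $Z_i<\ell_i$ give $\mu_i\ge\theta-1-3\eta$. So all returned arms are acceptable.

*Exit II.* Suppose the checks pass but some $i\in R$ has $\mu_i<\mu^*-\epsilon$. Every $j\notin R$ has $\mu_j\le b+1$, because $Z_j<\ell_j\le y_j$. Some arm of $T^*$ is outside $R$, so $t:=\mu^*-b\le1$.

It follows that $\mu_i<b-13\eta$. Hence $i\in T$, and $i$ passed through $\hat\mu_i(x_i)$ with error greater than $2-t+15\eta$. If $t\le\eta$, then (4) gives $Z_i\ge4x_i\ge\ell_i$, which is excluded. So $t>\eta$.

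Since $\mu_a\le b+\eta$, both $a$ and $i$ lie in $R\setminus T^*$. There are therefore two arms $j,j'\in T^*\setminus R$. Their precise estimates exceed $b$, so they passed through their main streams, with errors at least $t$. By (4),
$$Z_i+Z_j+Z_{j'}\ge\frac{\ell_i}{\ell}\big(x(2-t)^2+2yt^2\big)\ge\ell_i .$$
Thus one of them, say $j$, is outside $\Gamma$. All means in $\Gamma$ then lie in $[\mu^*,\mu_j]\subseteq(b+\eta,b+1]$. An arm outside $D$ with such a mean can pass its check only by being stray. As $|D|\le K$, at least $K$ arms of $\Gamma$ are stray, a contradiction. This proves validity.

*Sample count.* Work on $\mathcal E$ and on the event of Lemma 5.5, and recall that $n=o(H)$.

- The call in Step 1 uses $O(\eta^2H+n)$ samples.
- The loop has $O(\eta^{-2})$ iterations. Each uses $O(\beta H/\eta^2+n)$ samples, since $\min\{r,|Q|-r+1\}\le k+1$.
- The call in Step 4 uses $O(n+\eta^{-2}V\ln(KL))=o(H)$ samples.
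- Precise estimates in the checks use $O(\beta H/\eta^2)+o(H)$ samples.

Together these contribute $O(\eta H)+o(H)$.

The main streams use at most $n+2(1+\eta)\sum_i\sigma_i^2u_i$ samples, where $u_i$ is the final effort of arm $i$. For sparse inputs the sum is $H\le\Psi/(1-\eta)$. After Exit I on a dense input, it is at most
$$V\bar h+L(V-V_{n-m})+\eta H=\Psi_++\eta H.$$
After Exit II, (2) gives $c(T)\ge\ell V_m-Kc_n$, so the sum is at most
$$\sum_i\sigma_i^2y_i-(1-x/\ell)\,c(T)+\eta H\le\Psi_-+\eta H+Kc_n .$$
On every outcome the algorithm uses $O_\eta(H)$ samples, so the exceptional events contribute $o(H)$ in expectation. Since $\Psi\ge H/2$, the theorem follows. ∎

**Proof of the upper bound in Theorem 4.1.** By passing to subsequences, we may assume that $\delta\to0$ or that $\delta$ is bounded below. In the first case, apply Theorem 5.2 and let $\eta\to0$.

In the second case, $\bar h\ge\ln\min\{k,1/w_n\}\to\infty$, and $\Psi\sim V\bar h$. Put $\delta'=1/\bar h$. With probability $1-\delta+\delta'$, run Algorithm 1 at confidence $\delta'$. Otherwise return any set without sampling. The error probability is at most $\delta$, and the expected sample size is at most $(2+O(\eta)+o(1))(1-\delta)V\bar h/\epsilon^2$. Again let $\eta\to0$. ∎

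## 6 The Lower Bound

**Theorem 6.1.** *For all inputs, $\mathrm{SC}=\Omega(H/\epsilon^2)$. Under the hypotheses of Theorem 4.1, $\mathrm{SC}\ge(2-o(1))(1-\delta)\Psi/\epsilon^2$.*

### 6.1 Posterior Formulation of the Lower Bound

Rescale so that $\epsilon=1-1/n$, and use Gaussian arms. Fix a valid algorithm with finite worst-case expected sample size. If it draws $N_i$ rewards $X_{i,1},X_{i,2},\dots$ from arm $i$, put
$$u_i=\frac{N_i}{2\sigma_i^2},\qquad M_i=\sum_{p\le N_i}\frac{X_{i,p}-\mu_i}{\sigma_i^2}.$$
Shifting $\mu_i$ by $d$ multiplies the likelihood of the transcript by $\exp(dM_i-d^2u_i)$. Wald's identity gives $\mathbb EM_i^2=2\mathbb Eu_i$.

Fix an integer $C\ge4$ and $s\in\{m-1,m\}$. Choose numbers
$$\frac{\min\{kw_i,1\}}{2C}\le q_i\le\frac1C .$$
If $k\ge2$, choose them to sum to $k/(2C)$ over $[s]$ and also over its complement. This is possible because both sets have at least $k/2$ arms. If $k=1$, take the lower endpoints.

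Under the prior $\nu$, the means are independent. Arm $i$ is *high*, with mean $1$, with probability $p_i$. Here $p_i=1-q_i$ for $i\le s$, and $p_i=q_i$ for $i>s$. The prior has two versions.

- *Without decoys*, every other arm has mean $0$.
- *With decoys*, every other arm takes each value $-1/C,-2/C,\dots,-1$ with probability $C^{-2}$, and has mean $0$ otherwise.

Let $F$ be the set of high arms and $\pi_r=\nu(|F|=r)$. Then $\pi_s=\max_r\pi_r$. For $k=1$ this holds because $\pi_s>1/2$. For $k\ge2$ it follows from Darroch's (1964) theorem: if the mean of a sum of independent Bernoulli variables is an integer, that integer is a mode.

The posterior under $\nu$ is a product measure. Let $o_i$ be the posterior odds that arm $i$ is high, and define
$$o^J=\prod_{i\in J}o_i,\qquad e_r=\sum_{|J|=r}o^J,\qquad e_{-1}=0 .$$
From now on, $\mathbb P$ and $\mathbb E$ refer to the prior **conditioned on $|F|=s$**, unless a subscript specifies an instance. Given the transcript, $F=J$ with probability $o^J/e_s$. Put $\bar u=\mathbb E\sum_iw_iu_i$, so that the expected sample size is $2V\bar u$.

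**Lemma 6.2.**

1. *We have $\mathbb E[e_{s\pm1}/e_s]\le1$. If $s=m-1$, then also $\mathbb E[(e_m-o^R)/e_s]\le\delta$.*
2. *Each arm satisfies $\mathbb P(\mu_i\ne\mathbf 1\{i\le s\})\le3/C$.*
3. *There are $\rho_i\ge|M_i|$ with $\mathbb E\sum_iw_i\rho_i\le\sqrt{2\bar u}+\ln3$ such that $w_ie^{h_i-u_i-\rho_i}$ is at most $2C/o_i$ when $\mu_i=1$, and at most $2Co_i$ when $\mu_i=0$.*

The next lemma is deterministic. It lets us use validity at $|F|=m$ to control the sampling at $|F|=m-1$.

**Lemma 6.3.** *Suppose $|R|=s+1$, $e_{s-1}\le Ce_s$ and $e_{s+1}-o^R\le\alpha e_s$, where $\alpha\le1/(128C)$. Let $Y=\{i:o_i\ge1/(8C)\}$. Then, with an empty maximum read as $0$,*
$$\sum_{i\in Y}\frac1{o_i}\le32C,\qquad \sum_{j\notin Y}o_j-\max_{j\notin Y}o_j\le2\alpha .$$

### 6.2 The Two Parts of the Lower Bound

For the next two lemmas, assume
$$\delta\to0,\quad w_n\to0,\quad s=m-1,\quad C=\lfloor\min\{w_n^{-1/4},L^{1/2}\}\rfloor,\quad \bar u\le H/V .$$
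Define $Y$ from the posterior odds as in Lemma 6.3. Put $d_i=h_i$ for $i\le s$, and $d_i=\ell_i$ for $i>s$.

**Lemma 6.4.** *With or without decoys, $\mathbb P(|F\triangle Y|\le C^3)\to1$ and*
$$\mathbb E\sum_i\sigma_i^2(d_i-u_i)_+=o(H). \tag{5}$$
*The only property of the algorithm needed is that $R=F$ with probability at least $1-\delta$ on instances from the prior with $|F|=m$.*

Give pairs and triples of arms the products of their weights. A statement holds for *almost all* arms, pairs or triples if the expected total weight of the exceptions tends to zero. We write $a\gtrsim b$ for $a\ge b-o(\ell)$, with a deterministic error term.

**Lemma 6.5.** *With decoys, the following hold.*

1. *For almost all triples with $i\in R\cap[m]$ and $j,j'>m$, simultaneously for all $t\in\{0,1/C,\dots,1-1/C\}$,*
$$u_i(2-t)^2+(u_j+u_{j'})t^2\gtrsim\ell .$$
2. *For almost all $j\in R\setminus[m]$, we have $u_j\gtrsim2L$.*

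**Proof of Theorem 6.1.**

*Step 1: the entropy term.* Take $s=m$, without decoys. With probability at least $1-\delta-3/C$,
$$R=F,\qquad o^R\ge e_m/C,\qquad e_{m\pm1}\le Ce_m .$$
Here we used $\mathbb P(R=F,\ o^R<e_m/C)\le1/C$ and Lemma 6.2(1). On this event,
$$\sum_{i\in F}1/o_i\le e_{m-1}/o^F\le C^2,\qquad \sum_{j\notin F}o_j\le e_{m+1}/o^F\le C^2 .$$
By Lemma 6.2(3), $\sum_iw_ie^{h_i-u_i-\rho_i}\le4C^3$. Applying Jensen's inequality and taking expectations gives
$$\bar u+\sqrt{2\bar u}+\ln3\ge(1-\delta-3/C)\big(\bar h-\ln(4C^3)\big). \tag{6}$$
If $\delta$ is bounded below, then $\bar h\to\infty$ and $\Psi\sim V\bar h$. Letting $C\to\infty$ slowly in (6) proves the asymptotic bound in this case.

*Step 2: the bound for all inputs.* With $C=12$, (6) gives $\mathrm{SC}=\Omega(V\bar h)$ whenever $\bar h$ exceeds an absolute constant. It remains to show $\mathrm{SC}=\Omega(VL)$.

Either the last $m$ arms or the last $n-m$ arms have weight at least $1/2$. In the first case, give those arms mean $1$, one other arm mean $0$, and the rest mean $-1$. In the second case, give those arms mean $-1$, one other arm mean $0$, and the rest mean $1$.

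The correct answer is unique, and it becomes incorrect if the mean of any one arm $i$ of the designated set is negated. Data processing for the Kullback–Leibler divergence gives
$$4\,\mathbb E_\mu u_i\ge(1-2\delta)\ln\frac{1-\delta}{\delta}=\Omega(L).$$
Summing over the designated set proves the claim.

*Step 3: the bound $H-LV_k$.* Now let $\delta\to0$. We may assume that the worst-case expected sample size is at most $2H$, since $\Psi\le H$. By (5), the worst-case expected sample size is at least $2(H-LV_m)-o(H)$.

Without decoys, we may replace each reward $X$ by $1-X$ and the output by its complement. This preserves the property required in Lemma 6.4, with $n-m$ in place of $m$, and leaves $H$ unchanged. We obtain the lower bound $2\Psi_+-o(H)$.

By Lemma 4.3(2), the only remaining case is
$$L>2\ell/3,\qquad\Psi_->\Psi_+ .$$

*Step 4: the remaining case.* Here $H\ge\frac23V\ell$. Taking $y=2\ell/3$ shows $\Psi_-\le H-\frac23\ell V_m$, while $\Psi_+\ge H-\ell(V-V_m)$. Therefore
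$$V_m\le\tfrac32(V-V_m). \tag{7}$$

Use the prior with decoys. Choose $\zeta\to0$, $\zeta>0$, such that the exceptional triples in Lemma 6.5(1) have expected weight at most $\zeta^6$. With probability at least $1-\zeta^3$, their weight is at most $\zeta^3$.

Let $y_0$ be the least number for which $\{j>m:u_j\le y_0\}$ has weight at least $\zeta$. It exists by (7). Put $y=\max\{y_0,L\}$. By (5), almost all $j>m$ satisfy $u_j\gtrsim\max\{\ell_j,y\}$, and almost all $i\le m$ satisfy $u_i\gtrsim\ln k$.

If $i\in R\cap[m]$ violates $u_i(2-t)^2+2yt^2\gtrsim\ell$ at a grid value of $t$, it lies in exceptional triples of total weight at least $w_i\zeta^2$. So almost all arms of $R\cap[m]$ satisfy these inequalities. Taking $t=\ell/(4y)$, rounded down to the grid, gives $u_i\gtrsim g(y)$.

Put
$$y'=\min\{y,\ell\},\qquad x=\max\{\ln k,g(y')\},\qquad\Delta=g(y')-g(y).$$
By (3) and convexity, $x\le\ell/3$ and $0\le\Delta\le\min\{\ell/28,\frac2{49}(y-y')\}$. Almost all arms therefore satisfy
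$$u_i\gtrsim x-\Delta-(x-\ln k)\mathbf 1\{i\notin R\}\qquad(i\le m),$$
$$u_j\gtrsim\max\{\ell_j,y'\}+\tfrac32\Delta+(x-\ln k)\mathbf 1\{j\in R\}\qquad(j>m).$$
For $j\in R$, the second inequality follows from Lemma 6.5(2), because its right side is at most $L+(\frac13+\frac3{56})\ell\le2L$.

Multiply by the variances and sum. The terms containing $\Delta$ have a nonnegative sum by (7). So do the indicator terms: $R\setminus[m]$ and $[m]\setminus R$ have equal sizes, and the former has the larger variances. The remaining terms sum to at least $\Psi_-$.

All right sides are $O(\ell)$, so the exceptional arms contribute $o(V\ell)=o(H)$. Thus $V\bar u\ge\Psi_--o(H)$, which completes the proof. ∎

Theorem 6.1 and the upper bounds of Section 5 prove Theorems 4.1 and 4.2.

## 7 Conclusion

We found the order of the worst-case sample complexity for every $m$, and its leading constant when no arm dominates the variance and $k/\delta\to\infty$. The result is first-order, and Algorithm 1 has large lower-order terms. We have not determined the constant when a single arm carries a fixed share of the variance, or when $k/\delta$ stays bounded.

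## A Proofs for Section 4

**Proof of Lemma 4.3.** By (2), $\ell_i=\ell$ for $i\le m$. Every candidate in the minimum defining $\Psi_-$ is therefore at least $H-LV_m$, and $y=0$ gives $H$. Hence $H-LV_k\le\Psi\le H$. Also, $LV_k\le c([k])\le(k/n)H$ by (2). This proves part 1.

By convexity and (3), $g(y)\le\ell-y$ on $[0,2\ell/3]$. If $L\le2\ell/3$, then $g(L)\le\ln k$, and $y=L$ attains $H-LV_m$. This proves part 2.

If $w_n\le1/k$, all $\ell_i$ equal $\ell$. Then $y=\ell$ is optimal and $\Psi_-=V\ell-V_m\min\{L,5\ell/7\}$, which gives part 3.

For part 4, use $L\le\ell_i\le\ell\sim L$ and $g\ge2\ell/7$ on $[0,\ell]$. These show that $y=\ell$ is asymptotically optimal. ∎

## B Proofs for Section 5

**Proof of Lemma 5.1.** Negating the rewards exchanges the roles of $D$ and $(Q\setminus D)\cup\{a\}$, so we may assume $r=s$. Partition $Q$ into groups according to $\lfloor\log_2\sigma_i^2\rfloor$.

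*Procedure.* In round $p=1,2,\dots$, process each group with more than $4r$ survivors. Estimate each survivor afresh to accuracy $\alpha_p=(\alpha/24)(3/4)^p$, with failure probability at most $\gamma2^{-p}/(10r)$. Keep the empirically better half, rounded up.

Let $S$ be the final set of survivors. Order it by decreasing variance, and estimate its $j$-th arm to accuracy $\alpha/2$, with failure probability $\gamma/(4j^2)$. Return the $r$ empirically best arms as $D$, the $r$-th as $a$, and its estimate as $z$.

*Accuracy.* Consider the $r$ best survivors at the start of round $p$. They meet at most $r$ groups. By the union bound and Markov's inequality, with probability at least $1-\gamma2^{-p-1}$ the following two facts hold:

- those of the $r$ arms that are sampled are estimated accurately;
- in each group they meet, at most a quarter of the estimates are inaccurate.

If one of the $r$ arms is discarded, its group keeps more than $r$ accurately estimated arms. Their means are at least its mean minus $2\alpha_p$. If none is discarded, the $r$-th best surviving mean is unchanged.

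In both cases, the new $r$-th best surviving mean is at least the maximum of the old one and all means just discarded, minus $2\alpha_p$. Since $\sum_p2\alpha_p=\alpha/4$, every discarded mean is at most the $r$-th best mean of $S$ plus $\alpha/4$. When the final estimates are accurate, the stated inequalities follow. The total failure probability is less than $\gamma$.

*Sample count.* A processed group has more than $4r$ arms with variances within a factor of two, so its arms have $w_i\le1/r$. Its size decreases as $O(2^{-p})$ times its initial size. Since $\sum_pp(8/9)^p<\infty$, the rounds satisfy the stated bound.

The $j$-th arm of $S$ has weight $w\le1/j$, so $\ln j\le\ln\min\{r,1/w\}+(\ln(j/r))_+$. The variances in $S$ at least halve every $8r$ positions. Thus the variance-weighted sum of $(\ln(j/r))_+$ is $O(\sum_{i\in S}\sigma_i^2)$, and the final stage also satisfies the bound. ∎

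**Proof of Lemma 5.3.** There are $O_\eta(1)$ calls to $\mathsf{Select}$, so those with $\gamma=\delta^2$ all succeed with probability $1-o(\delta)$.

The $Z_i$ are independent. Hoeffding's inequality gives $\Pr(Z_i\ge z)\le8e^{-(1+\eta)z}$. All efforts are at least $\eta L$, so each arm is stray with probability at most $p=8\delta^{\eta^3}$.

Put $\lambda=\ln(1/p)/c_n$. Convexity gives $p(e^{\lambda c_i}-1)\le c_i/c_n$. By Chernoff's method, the total stray cost exceeds $\beta H$ with probability at most
$$\exp\Big(-\frac{H}{c_n}\big(\beta\ln(1/p)-1\big)\Big)=o(\delta),$$
because $H/c_n\to\infty$.

For sparse inputs, arm $i$ is lost with probability at most $2e^{-h_i}\delta^{1+\eta}$. The statement concerns a fixed set of at most $k/\beta+k$ arms. By (1), a union bound gives $o(\delta)$.

For dense inputs, (1) gives $\sum_ie^{-h_i}\le1+1/\eta$. The four assertions are bounded as follows.

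- A precise estimate fails with probability at most $2e^{-2\ell_i}$. These probabilities sum to $O_\eta(\delta^2)$.
- The probabilities of being lost sum to $O_\eta(\delta^\eta)$. By independence, at least $K$ arms are lost with probability $O_\eta(\delta^{\eta K})=o(\delta)$.
- At least $K$ arms of $\Gamma$ are stray with probability at most $(2Kp)^K=o(\delta)$.
- We have $\mathbb Ee^{(1+\eta/2)Z_j}=O_\eta(1)$ and $|\Gamma|=2K$. The last assertion therefore fails with probability at most $O_\eta(1)\sum_ie^{-(1+\eta/2)\ell_i}=o(\delta)$. ∎

**Proof of Lemma 5.4.** Let $\theta$ be the largest multiple of $\eta$ not exceeding $\mu^*$. It belongs to the grid. It suffices to show that the loop exits if it reaches $\theta$.

Let $G=\{i:\mu_i\ge\theta-1-10\eta\}$, which contains $T^*$. Exit I occurs whenever $|A|+|Q\cap G|\ge m$.

An arm of $T^*\setminus A$ is stray, or is a light arm in the sparse case $k=m$. An arm of $W\setminus G$ is stray, or is a light arm outside $T^*$ in the other sparse case. Any $k$ light arms cost at most $\beta H$. Hence
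$$c(T^*\setminus A)\le2\beta H,\qquad c(W\setminus G)\le2\beta H .$$
Moreover, $T^*\setminus(A\cup W)$ is empty for sparse inputs, and has fewer than $K$ arms for dense inputs.

Suppose $Q\ne W$, and let $c^\circ$ be the cost of the first omitted arm. Then $c(Q)>5\beta H-c^\circ$. Far enough along the sequence, $(K+1)c_n\le\beta H$. Therefore
$$c\big((Q\cap G)\setminus T^*\big)\ge\beta H-c^\circ+c\big((T^*\cap W)\setminus Q\big)\ge c^\circ\big(K+|(T^*\cap W)\setminus Q|\big).$$
Every arm of $Q$ costs at most $c^\circ$. So $|Q\cap G|\ge K+|T^*\cap W|\ge m-|A|$, and Exit I occurs.

Suppose instead that $Q=W$ and Exit I does not occur. Then $|A|+|W\cap G|<m$, which is impossible for sparse inputs. For dense inputs,
$$T^*\cap(A\cup W)\subseteq T\subseteq A\cup(W\cap G).$$
Thus $m-K\le|T|<m$, and Exit II occurs. ∎

**Proof of Lemma 5.5.** Only dense inputs have checks. For a grid point $\theta$, define
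$$I_\theta=\{i:\theta-1-8\eta\le\mu_i<\theta-2\eta\}.$$
The grid has $O_\eta(1)$ points and is independent of the main streams. With probability $1-o(1)$, the event $\mathcal E$ holds together with the following:

- no arm is lost;
- the call in Step 4, if made, succeeds;
- in every $I_\theta$, the first $K$ arms (or all arms, if there are fewer) are not stray.

After Exit I, every arm of $A$ has mean at least $\theta-1-\eta$, so its precise estimate would pass. A non-stray arm of $A$ has $\hat\mu_i(\ell_i)\ge\theta-3\eta$ and needs no precise estimate.

After Exit II, let $U=\{i:\mu_i\ge\theta-1-8\eta\}$. Since $Q=W$ and Exit I did not occur, $|A|+|W\cap U|<m$. Also, $T\subseteq A\cup(W\cap U)$.

Every non-stray arm of $I_\theta$ lies in $(W\cap U)\setminus T$, so there are fewer than $m-|T|\le K$ of them. Consequently no arm of $I_\theta$ is stray.

Since no arm is lost, $A\subseteq U$ and $U\setminus I_\theta\subseteq A\cup W$. It follows that $|U|<m$ and $T\subseteq U\setminus I_\theta$. Hence
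$$\mu_i\ge\theta-2\eta>\mu^*+1+6\eta\qquad(i\in T).$$
In particular, $\mu^*$ is the $(m-|T|)$-th largest mean outside $T$. Lemma 5.1 now gives $b\le\mu^*+3\eta$ and
$$\mu_i>b+1+3\eta\ \ (i\in T),\qquad \mu_i\ge b-3\eta\ \ (i\in D),\qquad \mu_j\le b-\eta\ \ (j\notin R\text{ or }j=a).$$
Every estimate with error at most $\eta$ passes its check. This proves the lemma. ∎

## C Proofs for Section 6

**Proof of Lemma 6.2.** Let $\Pr_\nu$ denote the joint law under the unconditioned prior. For any transcript-dependent family $\mathcal J$ of sets, Bayes' rule gives
$$\mathbb E\Big[\frac1{e_s}\sum_{J\in\mathcal J}o^J\Big]=\frac{\Pr_\nu(F\in\mathcal J)}{\pi_s}.$$
We have $\pi_{s\pm1}\le\pi_s$. When $|F|=m$, the only correct answer is $F$. These facts prove part 1.

For $j>s$, deleting $j$ from $F$ shows that $\mathbb P(j\in F)\le\frac{q_j}{1-q_j}\frac{\pi_{s-1}}{\pi_s}\le2/C$. For $i\le s$, adding $i$ similarly gives $\mathbb P(i\notin F)\le2/C$. An arm is a decoy with probability at most $1/C$. This proves part 2.

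Both prior odds, $p_i/(1-p_i)$ and its reciprocal, are at least $q_i$. If $\mu_i=1$, keep only the level $0$ among the non-high levels to get
$$1/o_i\ge\tfrac12q_ie^{-u_i-M_i}.$$
If $\mu_i=0$, then $o_i\ge q_ie^{-u_i+M_i}/B_i$. Here $B_i$ is the prior mixture, over the non-high levels, of their likelihood ratios against level $0$. It satisfies $\mathbb E_\mu B_i\le1$.

Set $B_i=0$ when $\mu_i\ne0$, and put $\rho_i=|M_i|+\ln(2+B_i)$. By (1), $w_ie^{h_i}\le2Cq_i$, which gives the pointwise bounds. The expectation bound follows from the Cauchy–Schwarz and Jensen inequalities. ∎

**Proof of Lemma 6.3.** Let $F$ be a random $s$-set with law $o^F/e_s$. Deleting an element shows that $\Pr(j\in F)\le Co_j$. So any $J$ with $\sum_{j\in J}o_j\le1/(2C)$ is disjoint from $F$ with probability at least $1/2$.

The sets $F\cup\{j\}$ with $F\cap J=\emptyset$ and $j\in J$ are distinct. At most one value of $j$ can produce $R$. Therefore
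$$\tfrac12\Big(\sum_{j\in J}o_j-\max_{j\in J}o_j\Big)\le\alpha .$$
If the odds outside $Y$ summed to more than $1/(2C)$, we could choose $J$ outside $Y$ with sum in $[3/(8C),1/(2C)]$. This would give $1/(8C)\le\alpha$, which is false. So we may take $J=[n]\setminus Y$, proving the second bound.

Suppose the first bound fails. Each term $1/o_i$ with $i\in Y$ is at most $8C$. Hence $Y$ contains disjoint sets $J_1,J_2$, on each of which these terms sum to a number in $[8C,16C]$.

Fix $p\in\{1,2\}$. Deleting one element of $J_p$ from a set containing $J_p$ gives distinct $(s-1)$-sets. Thus $8C\Pr(J_p\subseteq F)\le e_{s-1}/e_s$, and $\Pr(J_p\subseteq F)\le1/8$.

Adding a missing element to a set $F\not\subseteq R$ never produces $R$. So $\Pr(F\not\subseteq R,\ i\notin F)\le\alpha/o_i$. Summing over $i\in J_1$ gives
$$\Pr(F\not\subseteq R)\le\tfrac18+16C\alpha\le\tfrac14 .$$
An arm $j\in Y\setminus R$ would now imply $\alpha\ge o_j\Pr(F\subseteq R)\ge3/(32C)$, which is false. Hence $J_1\cup J_2\subseteq R$.

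But an $s$-subset of $R$ omits only one element, so it contains $J_1$ or $J_2$. Therefore $\Pr(F\subseteq R)\le1/4$, a contradiction. ∎

**Proof of Lemma 6.4.** By Lemma 6.2(1), with probability at least $1-3/C$,
$$e_{s\pm1}\le Ce_s,\qquad e_m-o^R\le C\delta e_s .$$
On this transcript event, Lemma 6.3 applies with $\alpha=C\delta$. Given such a transcript,
$$\mathbb E|F\setminus Y|\le C\sum_{j\notin Y}o_j\le1,\qquad \mathbb E|Y\setminus F|\le C\sum_{i\in Y}\frac1{o_i}\le32C^2 .$$
Markov's inequality proves the first assertion.

Call arm $i$ *regular* if one of the following holds:

- $i\le s$, $\mu_i=1$ and $i\in Y$;
- $i>s$, $\mu_i=0$ and $i\notin Y$, and $i$ is not the arm with the largest odds outside $Y$ (ties broken by index).

By the first assertion, Lemma 6.2(2) and $C^3c_n=o(H)$, the irregular arms have expected cost $o(H)$. On the transcript event above, Lemmas 6.2(3) and 6.3 give
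$$\sum_{i\text{ regular}}w_ie^{d_i-u_i-\rho_i}\le2C(32C+2C)=68C^2 .$$
Jensen's inequality yields
$$\sum_{i\text{ regular}}w_i(d_i-u_i-\rho_i)_+\le\ln(1+68C^2).$$
Both $V\ln C$ and $\mathbb E\sum_i\sigma_i^2\rho_i$ are $o(H)$. Since $d_i\le\ell_i$, the complementary event contributes at most $3H/C$. This proves (5). ∎

**Proof of Lemma 6.5.** By Lemmas 6.2 and 6.4, almost all arms satisfy
$$\mu_i=\mathbf 1\{i\le s\},\qquad i\in Y\iff i\in F,\qquad |M_i|=o(\ell).$$
The single arm $m$, and tuples with a repeated index, have vanishing weight.

*Part 1.* Fix a grid value $t$ and distinct arms $j,j'$. Consider an instance $\mu$ with $|F(\mu)|=m-1$ and $\mu_j=\mu_{j'}=0$, and an arm $i\in F(\mu)$. Let $\mu^i$ be obtained by lowering arm $i$ to $t-1$. Then
$$\frac{\nu(\mu^i)}{\nu(\mu)}\ge\frac{q_i}{C^2}\ge\frac{w_ie^{h_i}}{2C^3}.$$
Let $\lambda(\mu^i)$ be obtained from $\mu^i$ by raising $j$ and $j'$ to $t$. Its $m$-th largest mean is $t$, so returning $i$ is an error.

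Define the transcript event
$$\mathcal A_{\mu,i}=\{i\in R\cap Y,\ |Y\setminus F(\mu)|\le C^3\}.$$
Fix an instance $\mu'$. If $\mathcal A_{\mu,i}$ occurs and $\mu^i=\mu'$, then $i$ belongs to $Y\setminus F(\mu')$, and this set has at most $C^3+1$ elements. So at most $2C^3$ of the events with $\mu^i=\mu'$ occur together. Each of them is an error under $\lambda(\mu')$. Validity gives
$$\sum_{\mu,i}\nu(\mu^i)\,\mathbb P_{\lambda(\mu^i)}(\mathcal A_{\mu,i})\le2C^3\delta\,\pi_{m-2}\le2C^3\delta\,\pi_{m-1}.$$

The likelihood ratio of $\lambda(\mu^i)$ against $\mu$ is at least $e^{-\Lambda}$, where
$$\Lambda=u_i(2-t)^2+(u_j+u_{j'})t^2+2|M_i|+|M_j|+|M_{j'}|.$$
Change measure back to $\mu$, multiply by $w_jw_{j'}$, and sum over $j,j'$ and $t$. We obtain
$$\mathbb E\Big[\mathbf 1\{|Y\setminus F|\le C^3\}\sum_t\ \sum_{i\in F\cap R\cap Y}\ \sum_{\substack{j\ne j'\\ \mu_j=\mu_{j'}=0}}w_iw_jw_{j'}\,e^{\ell_i-\Lambda}\Big]\le4C^7 .$$
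For $i\le m$ we have $\ell_i=\ell$. Among the triples counted here with $i\le m$, those with $\Lambda\le\ell-\ell/C$ for some $t$ have expected weight at most $4C^7e^{-\ell/C}\to0$. Together with the opening observations and Lemma 6.4, this proves part 1.

*Part 2.* Fix $\mu$ with $|F|=m-1$, and distinct arms $i,j$ of mean $0$. Move their means to $-1/2$ and $1/2$ respectively. Returning $i$ is then an error. Hence
$$\mathbb E_\mu\big[\mathbf 1\{i\in R\}\,e^{-(u_i+u_j)/4-|M_i|-|M_j|}\big]\le e^{-L}.$$
By Markov's inequality, $u_i+u_j\gtrsim4L$ for almost all pairs in $R\setminus[m]$.

Let $X$ be the weight of the arms in $R\setminus[m]$ whose effort falls below $2L$ by more than half the error term in this inequality. Every pair of such arms is exceptional, so $\mathbb EX^2\to0$. Thus $\mathbb EX\to0$, which proves part 2. ∎
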